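\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\cima}{c_{\mathrm{IMA}}}
\DeclareMathOperator{\diag}{diag}

\title{Measure the Gap: A Short Proof that VAEs Perform\\ Independent Mechanism Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) with diagonal Gaussian encoders favor decoders whose Jacobians have orthogonal columns. The main theorem of Reizinger et al.\ (2022) makes this quantitative. For large decoder precision $\gamma^2$, it gives the optimal encoder variances up to $O(\gamma^{-3})$, and it equates the optimal evidence lower bound (ELBO) with the objective of independent mechanism analysis (IMA) up to $O(\gamma^{-2})$. We give a short, elementary proof, in which one comparison with an explicit encoder controls the optimal mean, the optimal variances and the optimal value together. The proof also uncovers a term that the original argument omits. This term is $o(\gamma^{-1})$ under the original hypotheses, and $O(\gamma^{-2})$ wherever the decoder has a third derivative. A counterexample shows that the pointwise rate $O(\gamma^{-2})$ is false for general $C^2$ decoders, so a correction is unavoidable. After averaging over a compactly supported Lipschitz data density, that rate holds with no extra condition on the decoder.
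\end{abstract}

\section{Introduction}

VAEs \cite{kingma,rezende} are trained on a lower bound to the log-likelihood, and the slack in this bound affects which decoder is learned. Analyses of linear and linearized models showed that a diagonal encoder covariance pushes the columns of the decoder Jacobian towards orthogonality \cite{rolinek,lucas,kumar}. Reizinger et al.\ \cite{reizinger} treated nonlinear decoders with small noise. Their Theorem~1 identifies the slack with the IMA contrast, a regularizer introduced for nonlinear source separation \cite{gresele}.

Their proof proceeds in stages. It bounds a KL divergence from both sides to get a first rate for the encoder, improves the rate for the mean through the stationarity equations, expands the ELBO around that mean, and solves an approximate problem for the variances.

We avoid expanding around the unknown optimum. In suitable coordinates, the negative ELBO is a function with quadratic growth around an explicit encoder, plus a perturbation of slope $O(1/\gamma)$. Moving a distance $\rho$ from that encoder gains at most $C\rho/\gamma$ and loses at least $\kappa\rho^2$. So the optimum lies at distance $O(1/\gamma)$ and gains only $O(1/\gamma^2)$. It remains to evaluate the ELBO at the explicit encoder, which we do by symmetry.

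Our \textbf{contributions} are the following:
\begin{itemize}[nosep,leftmargin=*]
\item we locate the optimal encoder and bound its value with a single inequality (\S\ref{sec:self});
\item we deduce the main theorem of \cite{reizinger}, with a corrected remainder, for both the noiseless and the marginal likelihood (\S\ref{sec:main});
\item we show that the remainder as originally stated can fail, so that the correction is necessary (\S\ref{sec:counter}).
\end{itemize}
The whole proof of the theorem is Appendix~\ref{app:main}. It uses only calculus and Gaussian integrals.

\section{Background}

\textbf{Variational autoencoders.}
Fix a prior $p_0$ on $\R^d$, a mean decoder $f:\R^d\to\R^d$ with inverse $g$, and an observation $x$. The decoder and the encoder are
\begin{equation}\label{eq:model}
p(x|z)=\N\big(x;f(z),\gamma^{-2}I\big),\qquad q(z)=\N\big(z;\mu,\diag(\sigma_1^2,\dots,\sigma_d^2)\big).
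\end{equation}
The ELBO and its optimal value, called the \emph{self-consistent ELBO} in \cite{reizinger}, are
\[
\ELBO(x;\mu,\sigma)=\E_{z\sim q}\log\frac{p(x|z)\,p_0(z)}{q(z)},\qquad \ELBO^*(x)=\sup_{\mu,\sigma}\ELBO(x;\mu,\sigma).
\]
We write $(\hat\mu,\hat\sigma)$ for a maximizer, and we set
\[
z_0=g(x),\qquad J=J_f(z_0),\qquad G=J^\top J,\qquad c_k=\sqrt{G_{kk}}.
\]
Thus $c_k$ is the norm of the $k$th column of the decoder Jacobian.

\medskip\noindent\textbf{The deterministic limit.}
There are two likelihoods to consider, with and without decoder noise:
\[
p_\gamma(x)=\int p(x|z)\,p_0(z)\,dz,\qquad p_\infty(x)=\frac{p_0(z_0)}{|\det J|}.
\]
Both are denoted $p_\theta(x)$ in \cite[Eqs.~(2) and (4)]{reizinger}, and the proof there works with $p_\infty$. We cover both, writing $p_\bullet$ for either.

\medskip\noindent\textbf{IMA and the ELBO.}
The local IMA contrast \cite{gresele} is
\[
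\cima(f,z_0)=\sum_{k=1}^d\log c_k-\log|\det J|.
\]
By Hadamard's inequality it is nonnegative, and it vanishes exactly when $G$ is diagonal. Let $n$ be the log-density of one coordinate of the prior. Theorem~1 of \cite{reizinger} asserts that, under Assumption~\ref{as} below and as $\gamma\to\infty$,
\begin{align}
\hat\sigma_k^2&=\big(-n''(g_k(x))+\gamma^2c_k^2\big)^{-1}+O(\gamma^{-3}),\label{eq:var}\\
\ELBO^*(x)&=\log p_\bullet(x)-\cima(f,g(x))+O(\gamma^{-2}).\label{eq:claim}
\end{align}

\section{Theory}

We work under the hypotheses of \cite[Assumption~1]{reizinger}.

\begin{assum}[Factorized Gaussian VAE]\label{as}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The prior is $p_0(z)=\prod_k e^{n(z_k)}$, where $n:\R\to\R$ is smooth, $n''\le0$, and $n''$ and $n'''$ are bounded.
\item The decoder and the encoder are given by \eqref{eq:model}.
\item At each $x$, the encoder can take any value $(\mu,\sigma)\in\R^d\times(0,\infty)^d$.
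\item The map $f$ is a bijection, and $f$ and $g=f^{-1}$ are $C^2$ with bounded first and second derivatives.
\end{enumerate}
\end{assum}

All asymptotic statements refer to $\gamma\to\infty$ with the prior and $f$ fixed.

\subsection{Self-consistency}\label{sec:self}

Define the \emph{reference encoder} by
\[
\mu^\circ=g(x),\qquad \sigma^\circ_k=\frac1{\gamma c_k}.
\]
It would be optimal if the decoder were affine and the prior flat. Our first result says that it is always nearly optimal.

\begin{prop}[Near-optimality of the reference encoder]\label{prop:self}
Under Assumption~\ref{as}, the ELBO has a maximizer for every $x$ and every $\gamma\ge1$. All maximizers satisfy
\[
\hat\mu=\mu^\circ+O(\gamma^{-2}),\qquad \hat\sigma=\sigma^\circ+O(\gamma^{-2}),\qquad
\ELBO^*(x)=\ELBO(x;\mu^\circ,\sigma^\circ)+O(\gamma^{-2}).
\]
\end{prop}

In particular, the optimal encoder inverts the decoder in the limit. This is the self-consistency property of \cite[Proposition~1]{reizinger}, here at the faster rate which that paper reaches in a second step.

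\subsection{The self-consistent ELBO and the IMA objective}\label{sec:main}

To state the remainder exactly, we need the error of the central difference of $f$ at $z_0$ and a Gaussian average of it. For a positive definite matrix $M$, let
\begin{equation}\label{eq:T}
\Delta(h)=f(z_0+h)-f(z_0-h)-2Jh,\qquad
T(M)=\frac{\gamma^2}{2}\,\E_{h\sim\N(0,\gamma^{-2}M^{-1})}\langle Jh,\Delta(h)\rangle .
\end{equation}
We write $\diag G$ for the diagonal part of $G$.

\begin{theorem}[The self-consistent ELBO approximates the IMA objective]\label{thm}
Under Assumption~\ref{as}, the following statements hold for every $x$.
\begin{enumerate}[label=(\alph*)]
\item Every optimal encoder satisfies the variance formula \eqref{eq:var}.
\item Put $\tau=T(\diag G)$ if $p_\bullet=p_\infty$, and $\tau=T(\diag G)-T(G)$ if $p_\bullet=p_\gamma$. Then
\begin{equation}\label{eq:main}
\ELBO^*(x)=\log p_\bullet(x)-\cima(f,g(x))-\tau+O(\gamma^{-2}).
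\end{equation}
\item We always have $\tau=o(\gamma^{-1})$. If
\begin{equation}\label{eq:lip}
\|D^2f(z)-D^2f(z_0)\|=O(\|z-z_0\|)\quad\text{as }z\to z_0,
\end{equation}
then $\tau=O(\gamma^{-2})$, and so \eqref{eq:claim} holds.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Why the remainder is of second order.}
Linearizing the decoder and freezing the prior changes the log joint density by $O(1/\gamma)$ at a typical sample of the encoder. The leading part of this change is odd in $z-z_0$. The reference encoder is symmetric about $z_0$, so only the even part contributes to its ELBO. Up to $O(\gamma^{-2})$, that contribution is $-T(\diag G)$.

\medskip\noindent\textbf{When the original rate holds.}
By part (b), formula \eqref{eq:claim} is true at $x$ \emph{if and only if} $\tau=O(\gamma^{-2})$. Condition \eqref{eq:lip} holds when $f$ has a third derivative at the single point $z_0$, so it is automatic for networks with smooth activations. If $\cima(f,z_0)=0$ and $p_\bullet=p_\gamma$, then $\tau=0$ and the condition is not needed. It is also not needed for the average of the ELBO over a regular data density, which is the population training objective.

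\begin{prop}[The rate on average]\label{prop:avg}
Under Assumption~\ref{as}, every compactly supported Lipschitz probability density $\pi$ satisfies
\[
\E_{x\sim\pi}\,\ELBO^*(x)=\E_{x\sim\pi}\big[\log p_\bullet(x)-\cima(f,g(x))\big]+O(\gamma^{-2}).
\]
\end{prop}

The proof is in Appendix~\ref{app:avg}.

\section{A counterexample}\label{sec:counter}

\textbf{Setup.}
Let $d=2$, let the prior be standard Gaussian, and fix $0<\alpha<1$. Take
\[
f(z)=\big(z_1+\psi(z_1),\ z_1+z_2\big),\qquad \psi(t)=\int_0^t\frac{|y|^{1+\alpha}}{1+y^2}\,dy .
\]

\noindent\textbf{Result.}
For this decoder, $\tau$ is of larger order than $\gamma^{-2}$ at the origin.

\begin{prop}[Two derivatives do not suffice]\label{prop:counter}
This model satisfies Assumption~\ref{as}. For both choices of $p_\bullet$, the quantity
\[
\gamma^{1+\alpha}\big(\ELBO^*(0)-\log p_\bullet(0)+\cima(f,0)\big)
\]
has a finite nonzero limit. In particular, \eqref{eq:claim} fails at $x=0$.
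\end{prop}

The computation is in Appendix~\ref{app:counter}. Since $\alpha$ can be arbitrarily small, Assumption~\ref{as} alone gives no pointwise rate $O(\gamma^{-1-\varepsilon})$ with $\varepsilon>0$.

\section{Limitations}

\textbf{Regularity.}
We prove the variance formula and the convergence to the IMA objective under exactly the original hypotheses. We do not prove the pointwise rate in \eqref{eq:claim} under those hypotheses alone, because it is false in that generality. Formula \eqref{eq:main} replaces it.

\medskip\noindent\textbf{The setting.}
As in \cite{reizinger}, latents and observations have the same dimension, and the encoder is optimized separately at each $x$. Our constants depend on $d$, on the prior and on the derivative bounds for $f$ and $g$. The constants in Proposition~\ref{prop:self} and in Theorem~\ref{thm}(a,b) are uniform for $x$ in compact sets.

\section{Discussion}

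\textbf{Comparison with the original proof.}
The argument in \cite[Appendices~B and~C]{reizinger} uses six auxiliary propositions and four lemmas. We keep one of its ideas: a Lipschitz inverse decoder makes the objective coercive. Its stationarity equations, its improvement of the rate for the mean, and its separate optimization of the variances are all replaced by inequality \eqref{eq:key}. We also do not carry the curvature of the prior through the calculation, since its effect on \eqref{eq:var} is only $O(\gamma^{-4})$. The bound on $n'''$ is never used.

The term $\tau$ is lost in the treatment of the reconstruction term in \cite[Appendix~B.2]{reizinger}. That step bounds $\big|\E\|X\|^2-\E\|Y\|^2\big|$ by $\E\|X-Y\|^2$, where $X=f(z)-x$ and $Y$ is its linear part. The reverse triangle inequality does not hold for squared norms. The missing cross term $2\E\langle Y,X-Y\rangle$ is the source of $T(\diag G)$.

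\medskip\noindent\textbf{Related work.}
Lucas et al.\ \cite{lucas} computed the gap for linear decoders. For nonlinear decoders, Rol\'inek et al.\ \cite{rolinek}, Kumar and Poole \cite{kumar} and Sorrenson et al.\ \cite{sorrenson} derive orthogonality from local approximations that discard higher-order terms. Allen \cite{allen} starts from an exact stationarity identity for the encoder covariance. We know of no later proof of \eqref{eq:var}--\eqref{eq:claim} with control of the remainders.

Closely related results exist for large-sample Bayesian inference. Wang and Blei \cite{wang} rescale the variational problem and pass to a Gaussian limit. Zhang and Yang \cite{zhang} show that the mean-field ELBO gap tends to a log-ratio of determinants of the same form as $\cima$, using concentration and Bernstein--von Mises estimates. Katsevich and Rigollet \cite{katsevich} obtain fine rates for a stationary point of full-covariance Gaussian inference with $C^4$ potentials. Sheng et al.\ \cite{sheng} prove stability of mean-field inference for strongly log-concave targets, whereas the posterior here need not be log-concave.

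Our tools are classical. Rescaling and the cancellation of odd terms come from Laplace's method; see, e.g., \cite{tierney}. Playing quadratic growth against a Lipschitz perturbation is a standard stability argument in optimization \cite[\S4.4]{bonnans}. Existence of an optimal encoder under a growth condition is also treated in \cite{labarriere}. What we add is the reduction of the theorem to these tools, the term $\tau$, and Propositions~\ref{prop:avg} and~\ref{prop:counter}.

\medskip\noindent\textbf{Conclusion.}
For a near-deterministic decoder, optimizing the encoder gains only $O(\gamma^{-2})$ over an encoder that can be read off from the decoder Jacobian. The entropy of that encoder contains the term $-\sum_k\log c_k$ where the log-likelihood has $-\log|\det J|$. The difference between these two terms is the IMA contrast.

\appendix

\section{Main theoretical results}\label{app:main}

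Throughout, $\gamma\ge1$ and $\xi\sim\N(0,I)$. The positive constants $C$ and $\kappa$ may change from line to line. They do not depend on $\gamma$, on the variable $u$ below, or on the encoder.

\subsection{The ELBO in rescaled coordinates}\label{app:scale}

Substitute $z=z_0+Su$ with $S=\diag(\sigma_1^\circ,\dots,\sigma_d^\circ)$. The matrix $A=\gamma JS$ is invertible, does not depend on $\gamma$, and has columns of norm one. Put
\[
F(u)=\gamma\big(f(z_0+Su)-x\big),\qquad P(u)=\log\frac{p_0(z_0+Su)}{p_0(z_0)},\qquad W=\tfrac12\|F\|^2-P,
\]
and let $L=\log p_0(z_0)-\sum_k\log c_k=\log p_\infty(x)-\cima(f,z_0)$. Then
\begin{equation}\label{eq:joint}
p(x|z)\,p_0(z)\,dz=(2\pi)^{-d/2}\,e^{L-W(u)}\,du .
\end{equation}
Parametrize the encoder by $\mu=z_0+Sa$ and $\sigma=Ss$. In the new coordinates it is the law of $U=(a_k+s_k\xi_k)_{k\le d}$, and the reference encoder is $(a,s)=(0,\one)$. By \eqref{eq:joint} and the formula for the Gaussian entropy,
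\begin{equation}\label{eq:Phi}
\ELBO=L-\Phi(a,s),\qquad \Phi(a,s)=\E W(U)-\sum_k\log s_k-\frac d2 .
\end{equation}

We need two estimates on $W$. First, $\|F(u)\|\ge\kappa\|u\|$ because $g$ is Lipschitz, and $P\le C$ because a log-concave density is bounded. Hence
\begin{equation}\label{eq:coercive}
W(u)\ge\kappa\|u\|^2-C .
\end{equation}
Second, write $F(u)=Au+\eta(u)$ and
\begin{equation}\label{eq:r}
r(u)=W(u)-\tfrac12\|Au\|^2=\langle Au,\eta(u)\rangle+\tfrac12\|\eta(u)\|^2-P(u).
\end{equation}
Since $\|S\|\le C/\gamma$ and both $D^2f$ and $n''$ are bounded,
\begin{equation}\label{eq:taylor}
\|J_\eta(u)\|\le\frac{C\|u\|}\gamma,\qquad \|\eta(u)\|\le\frac{C\|u\|^2}\gamma,\qquad
\|\nabla P(0)\|\le\frac C\gamma,\qquad \|\nabla^2P(u)\|\le\frac C{\gamma^2}.
\end{equation}
Now $\nabla r=A^\top\eta+J_\eta^\top F-\nabla P$, where $\|F(u)\|\le C\|u\|$ because $f$ is Lipschitz. As $r(0)=0$, we get
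\begin{equation}\label{eq:slope}
\|\nabla r(u)\|\le\frac C\gamma\big(1+\|u\|^2\big),\qquad |r(u)|\le\frac C\gamma\big(1+\|u\|^3\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:self}}

By \eqref{eq:slope}, $\Phi(0,\one)=\E r(\xi)\le C$. By \eqref{eq:coercive},
\[
\Phi(a,s)\ge\kappa\|a\|^2+\sum_k(\kappa s_k^2-\log s_k)-C .
\]
So the set $\{\Phi\le\Phi(0,\one)\}$ lies in a compact set $K\subset\R^d\times(0,\infty)^d$ that does not depend on $\gamma$. Since $\Phi$ is continuous, it has a minimizer, and all minimizers lie in $K$.

Let $(a,s)$ be a minimizer, and put $\rho^2=\|a\|^2+\|s-\one\|^2$. The columns of $A$ have norm one, so $\E\|AU\|^2=\|Aa\|^2+\|s\|^2$. Using $\log s_k\le s_k-1$, we obtain
\[
\Phi(a,s)-\E r(U)=\tfrac12\|Aa\|^2+\sum_k\Big(\frac{s_k^2-1}2-\log s_k\Big)
\ge\tfrac12\|Aa\|^2+\tfrac12\|s-\one\|^2\ge\kappa\rho^2 .
\]
Moreover, $\|U-\xi\|\le\rho(1+\|\xi\|)$, and $\|U\|\le C(1+\|\xi\|)$ because $(a,s)\in K$. The mean value theorem and \eqref{eq:slope} give $\E|r(U)-r(\xi)|\le C\rho/\gamma$. Therefore
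\begin{equation}\label{eq:key}
\boxed{\ 0\le\Phi(0,\one)-\Phi(a,s)\le\frac{C\rho}{\gamma}-\kappa\rho^2 .\ }
\end{equation}
This forces $\rho=O(\gamma^{-1})$, and then $\Phi(0,\one)-\Phi(a,s)=O(\gamma^{-2})$. Finally, $\hat\mu-\mu^\circ=Sa$ and $\hat\sigma-\sigma^\circ=S(s-\one)$ have norm at most $C\rho/\gamma=O(\gamma^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm}}

\textbf{Part (a).}
Proposition~\ref{prop:self} gives $\hat\sigma_k^2=(\gamma c_k)^{-2}+O(\gamma^{-3})$. The main term in \eqref{eq:var} equals $(\gamma c_k)^{-2}+O(\gamma^{-4})$.

\medskip\noindent\textbf{Part (b) for $p_\infty$.}
With $h=Su$ we have $Au=\gamma Jh$ and $\eta(u)-\eta(-u)=\gamma\Delta(h)$. By \eqref{eq:taylor} and $P(0)=0$, we also have $|P(u)+P(-u)|\le C\|u\|^2/\gamma^2$ and $\|\eta(\pm u)\|^2\le C\|u\|^4/\gamma^2$. So \eqref{eq:r} gives
\begin{equation}\label{eq:even}
\big|r(u)+r(-u)-\gamma^2\langle Jh,\Delta(h)\rangle\big|\le\frac C{\gamma^2}\big(1+\|u\|^4\big).
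\end{equation}
Take $u=\xi$. Its law is symmetric, and $h=S\xi$ has covariance $\gamma^{-2}(\diag G)^{-1}$. Hence $\E r(\xi)=T(\diag G)+O(\gamma^{-2})$. By Proposition~\ref{prop:self} and \eqref{eq:Phi},
\begin{equation}\label{eq:noiseless}
\ELBO^*(x)=L-\E r(\xi)+O(\gamma^{-2})=\log p_\infty(x)-\cima(f,z_0)-T(\diag G)+O(\gamma^{-2}).
\end{equation}

\medskip\noindent\textbf{Part (b) for $p_\gamma$.}
Let $Y=A^{-1}\xi$. Integrating \eqref{eq:joint} and using $e^L/|\det A|=p_\infty(x)$ gives
\[
p_\gamma(x)=p_\infty(x)\,\E e^{-r(Y)} .
\]
Since $|e^{-r}-1+r|\le r^2(1+e^{-r})$, the bounds \eqref{eq:coercive} and \eqref{eq:slope} yield
\[
\big|\E e^{-r(Y)}-1+\E r(Y)\big|\le C\int r(u)^2\big(e^{-\|Au\|^2/2}+e^{-W(u)}\big)\,du=O(\gamma^{-2}).
\]
Also $\E r(Y)=O(\gamma^{-1})$ by \eqref{eq:slope}. Taking logarithms, $\log p_\gamma(x)=\log p_\infty(x)-\E r(Y)+O(\gamma^{-2})$. The vector $SY=J^{-1}\xi/\gamma$ has covariance $\gamma^{-2}G^{-1}$, so \eqref{eq:even} with $u=Y$ gives $\E r(Y)=T(G)+O(\gamma^{-2})$. Substituting into \eqref{eq:noiseless} proves \eqref{eq:main}.

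\medskip\noindent\textbf{Part (c).}
In \eqref{eq:T}, write $h=v/\gamma$ with $v\sim\N(0,M^{-1})$. Taylor's formula with integral remainder, applied to $f(z_0\pm h)$, gives
\begin{equation}\label{eq:Tint}
\gamma\,T(M)=\frac12\int_0^1(1-t)\,\E\Big\langle Jv,\ \Big(D^2f\big(z_0+\tfrac{tv}\gamma\big)-D^2f\big(z_0-\tfrac{tv}\gamma\big)\Big)[v,v]\Big\rangle\,dt .
\end{equation}
Since $D^2f$ is bounded and continuous, the right side tends to $0$ by dominated convergence. Under \eqref{eq:lip}, boundedness of $D^2f$ gives $\|D^2f(z)-D^2f(z_0)\|\le C\|z-z_0\|$ for all $z$. The right side is then at most $C\,\E\|v\|^4/\gamma$ in absolute value. \qed

\section{Complementary results}

Nothing in this appendix is needed for Theorem~\ref{thm}.

\subsection{Proof of Proposition~\ref{prop:avg}}\label{app:avg}

The singular values of $J_f$ are bounded above and away from zero. So the constants in the proof of \eqref{eq:main} depend on $x$ only through bounds on $|\log p_0(z_0)|$ and $\|\nabla\log p_0(z_0)\|$, and they are uniform on the support of $\pi$. It therefore suffices to show $\E_{x\sim\pi}T(M)=O(\gamma^{-2})$ for $M=G$ and for $M=\diag G$.

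Change variables by $x=f(z)$. In both cases $M=M(z)$ is Lipschitz in $z$, with eigenvalues bounded above and away from zero. Let $\varphi_z$ be the density of $\N(0,M(z)^{-1})$, and put
\[
\Psi_v(z)=\pi(f(z))\,|\det J_f(z)|\,\varphi_z(v)\,J_f(z)v .
\]
As a function of $z$, this is supported in a fixed compact set and has Lipschitz constant at most $Ce^{-\kappa\|v\|^2}$. Hence, for all $y\in\R^d$,
\[
\int\|\Psi_v(z-y)-\Psi_v(z+y)\|\,dz\le Ce^{-\kappa\|v\|^2}\|y\| .
\]
Average \eqref{eq:Tint} over $x\sim\pi$, and translate $z$ in each of its two terms:
\[
\gamma\,\E_{x\sim\pi}T(M)=\frac12\int_0^1(1-t)\iint\Big\langle\Psi_v\big(z-\tfrac{tv}\gamma\big)-\Psi_v\big(z+\tfrac{tv}\gamma\big),\ D^2f(z)[v,v]\Big\rangle\,dz\,dv\,dt .
\]
Since $D^2f$ is bounded, the right side is at most $C\gamma^{-1}\int\|v\|^3e^{-\kappa\|v\|^2}dv=O(\gamma^{-1})$ in absolute value. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

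The function $\psi$ is odd and $C^2$, with $0\le\psi'\le1$ and $\psi''$ bounded. So $b(t)=t+\psi(t)$ is a bijection of $\R$, and both $b$ and $b^{-1}$ are $C^2$ with bounded first and second derivatives. Since $g(x)=(b^{-1}(x_1),\,x_2-b^{-1}(x_1))$, Assumption~\ref{as} holds.

At $x=0$ we have $z_0=0$ and
\[
J=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \Delta(h)=\big(2\psi(h_1),\,0\big).
\]
Thus $T(M)=\gamma^2\,\E[h_1\psi(h_1)]$ with $h_1\sim\N(0,\lambda/\gamma^2)$, where $\lambda=(M^{-1})_{11}$. We have $\lambda=\frac12$ for $M=\diag G$ and $\lambda=1$ for $M=G$.

For $t\ne0$, the ratio of $t\psi(t)$ to $|t|^{3+\alpha}/(2+\alpha)$ lies in $[0,1]$, and it tends to $1$ as $t\to0$. By dominated convergence,
\[
\gamma^{1+\alpha}\,T(M)\longrightarrow\lambda^{(3+\alpha)/2}K_\alpha,\qquad K_\alpha=\frac{\E|\xi_1|^{3+\alpha}}{2+\alpha}>0 .
\]
Since $\alpha<1$, the $O(\gamma^{-2})$ term in \eqref{eq:main} is negligible on this scale. The limit in the proposition is therefore $-2^{-(3+\alpha)/2}K_\alpha$ for $p_\infty$, and $\big(1-2^{-(3+\alpha)/2}\big)K_\alpha$ for $p_\gamma$. Both are nonzero. \qed

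\end{document}
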